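# The threshold α = 3/2 for covariation orthogonal forecasts of stable moving averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy of the covariation orthogonal linear predictor for $\alpha$-stable moving averages on the line, $1<\alpha<2$. Consider one-step forecasts from the infinite past on a grid of mesh $h$, and kernels whose powers are positive definite in every dimension, subject to fixed integral bounds that admit the Gaussian kernel. The forecasts are uniformly consistent over this class as $h\to0$ if and only if $\alpha\ge 3/2$. For the Gaussian kernel we find the exact order of the error, which grows exponentially in $h^{-2}$ when $\alpha<3/2$. For every $\alpha\in(1,2)$, we also give two examples with unbounded errors, one with scattered sites and one with an asymmetric kernel.

## 1. Introduction

Stable random fields replace Gaussian ones when the data have heavy tails. Their variance is infinite, so kriging has to be replaced as well. Karcher, Shmileva and Spodarev [8] studied three linear substitutes. The least scale linear (LSL) predictor minimizes the scale of the error. The maximization of covariation linear (MCL) predictor maximizes the covariation with the target under a scale constraint. The covariation orthogonal linear (COL) predictor, whose name goes back to Hill [6], solves the kriging equations with the covariation in place of the covariance.

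Conditions for existence, uniqueness, exactness and continuity of all three are given in [8]. The COL method is the cheapest, since it needs only a linear system. In the simulations of [8], carried out with $\alpha=1.5$, it was about as accurate as the others.

In this paper, we ask whether these four properties can be strengthened to a guarantee of accuracy. Take the moving average with kernel $e^{-x^2/2}$, which satisfies all the assumptions made for COL prediction of moving averages in [8]. We show that the error of the COL forecast of $X(0)$ from $X(-h),X(-2h),\dots$ has scale of exact order
$$h^{1-1/\alpha}\exp\left\{\frac{\pi^2}{6h^2}\cdot\frac{3-2\alpha}{\alpha-1}\right\},\qquad h\to0 .$$
For $\alpha<3/2$, the error therefore explodes as the grid is refined, although the LSL and MCL errors vanish exponentially fast. We then prove that the value $3/2$ cannot be raised within a class containing the Gaussian, Matérn and powered exponential kernels. For $\alpha\ge3/2$, these forecasts are uniformly consistent over that class.

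Lower and upper bounds for stable prediction errors were asked for in [14, Section 5]. For $\alpha=2$, consistency of the MCL predictor was proved in [4, Theorem 3.7]. The closest results concern kriging with a wrong covariance. Stein [15, Chapter 3] shows how sensitive extrapolation is to the assumed spectrum and warns against the Gaussian model. Kirchner and Bolin [9] characterize uniform asymptotic optimality, and Bevilacqua and Araya [3] prove asymptotic optimality for transformed Gaussian fields. These results require second moments. The Runge phenomenon for Gaussian interpolation of deterministic functions is analysed in [10]. In our setting the model is known exactly, and the mismatch is created by the covariation itself. We know of no earlier consistency threshold for the COL predictor.

Section 2 contains the definitions. The results are stated in Section 3 and discussed in Section 4. The proofs are collected in the Appendix.

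## 2. Preliminaries

We refer to [11] for stable laws and integrals. Throughout,
$$1<\alpha<2,\qquad \gamma:=1-1/\alpha\in(0,1/2).$$
Let $M$ be an $\alpha$-stable random measure on $\mathbb R$ with Lebesgue control measure and arbitrary skewness. For a kernel $0\le f\in L^\alpha(\mathbb R)$, put
$$X(t)=\int_{\mathbb R}f(t-x)\,M(dx),\qquad \kappa(t)=[X(t),X(0)]_\alpha=\int_{\mathbb R}f(t+y)f(y)^{\alpha-1}dy .$$

Write $f_t=f(t-\cdot)$. The *error* of a predictor $\sum_{i=1}^n\lambda_iX(t_i)$ of $X(t_0)$ is the scale parameter of the difference, namely $\|f_{t_0}-\sum_i\lambda_if_{t_i}\|_\alpha$. Predictors converge to $X(t_0)$ in probability if and only if their errors tend to zero. If the errors tend to infinity, the absolute differences tend to infinity in probability.

**Definition 1 (Predictors, [8]).** The LSL weights minimize the error. The MCL weights maximize $\sum_i\lambda_i\kappa(t_i-t_0)$ subject to $\|\sum_i\lambda_if_{t_i}\|_\alpha=\|f\|_\alpha$. The COL weights solve
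$$\sum_{i=1}^n\lambda_i\kappa(t_i-t_j)=\kappa(t_0-t_j),\qquad j=1,\dots,n. \tag{1}$$

We denote by $\sigma_n(f,h)$ the COL error for $t_0=0$ and $t_j=-jh$, $j=1,\dots,n$.

**Definition 2 (Kernel class).** For $L\ge1$, the class $\mathcal K(\alpha,L)$ consists of the kernels $f$ such that, for some subordinator $(S_s)_{s\ge0}$,
$$f(x)^s=\mathbb E\,e^{-S_sx^2/2},\qquad s>0,\ x\in\mathbb R,$$
and
$$\int f(x)\,dx\ge 1/L,\qquad \int(1+x^2)f(x)^{\alpha-1}dx\le L .$$

By Schoenberg's theorem [12], the first condition describes the continuous even kernels with $f(0)=1$ for which every power $f(\|x\|)^s$ is positive semi-definite on every $\mathbb R^d$. For suitable $L$, examples are $e^{-x^2/2}$, the kernels $e^{-|x|^a}$ with $0<a\le2$, the kernels $(1+x^2)^{-a}$ with $a(\alpha-1)>3/2$, and the Matérn kernels (see [5]).

**Lemma 1.** *If $f\in\mathcal K(\alpha,L)$, then $\kappa$ is continuous and positive definite. Hence the COL predictor exists and is unique, exact and continuous for any distinct sites. Moreover, $\sigma_\infty(f,h):=\lim_{n\to\infty}\sigma_n(f,h)$ exists for every $h>0$.*

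**Remark 1.** Positive definiteness of $f\ge0$ alone does not imply that of $\kappa$, contrary to Lemma 12 in the July 2011 version of [8]. For $f(x)=(1-|x|)_+$, the Fourier transform of $f^{\alpha-1}$ at $2\pi$ is
$$\frac{\alpha-1}{\pi}\int_0^1(1-x)^{\alpha-2}\sin(2\pi x)\,dx<0 .$$
The Fourier transform of $\kappa$ is therefore negative in a punctured neighbourhood of $2\pi$. We do not use that lemma.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\alpha$ and $L$ unless stated otherwise. The notation $a\asymp b$ means $cb\le a\le Cb$.

## 3. Accuracy of the extrapolation methods

### 3.1. The COL predictor on a grid

**Theorem 2 (Gaussian kernel).** *Let $f(x)=e^{-x^2/2}$.*

1. *For $0<h\le1/2$,*
$$\sigma_\infty(f,h)\asymp h^{1-1/\alpha}\,\omega(h),\qquad \omega(h):=\exp\left\{\frac{\pi^2}{6h^2}\cdot\frac{3-2\alpha}{\alpha-1}\right\}.$$
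2. *If $\alpha<3/2$, there are $c,\tau>0$ such that $\sigma_n(f,h)\ge e^{c/h^2}$ for all sufficiently small $h$ and all $n\ge\tau/h^2$.*

For $h=1/2$, the factor $\omega(h)$ is about $27$ at $\alpha=1.4$ and about $4\cdot10^8$ at $\alpha=1.2$. The next theorem shows that no kernel of the class fails for $\alpha\ge 3/2$.

**Theorem 3 (Uniform upper bound).** *Let $3/2\le\alpha<2$. For all $f\in\mathcal K(\alpha,L)$ and $0<h\le1/2$,*
$$\sigma_\infty(f,h)\le C\,h^{1-1/\alpha}\big(\log(1/h)\big)^{1/\alpha}.$$

Together, the two theorems give the threshold.

**Corollary 4.** *Let $L$ be so large that $e^{-x^2/2}\in\mathcal K(\alpha,L)$. Then*
$$\lim_{h\to0}\ \sup_{f\in\mathcal K(\alpha,L)}\sigma_\infty(f,h)=\begin{cases}\infty,&1<\alpha<3/2,\\ 0,&3/2\le\alpha<2.\end{cases}$$
*For $\alpha=3/2$ and $h\le1/2$, the supremum lies between $c\,h^{1/3}$ and $C\,h^{1/3}(\log(1/h))^{2/3}$.*

**Remark 2.** Large errors also occur for kernels of finite smoothness. The Matérn kernels are $f^{(\nu)}(x)=\mathbb E\exp\{-x^2/(2U)\}$, where $U$ is gamma distributed with shape $\nu$ and mean one. Since $x^2/(2U)+U/4\ge|x|/\sqrt2$, they are bounded by $\sqrt2\,e^{-|x|/\sqrt2}$ for $\nu\ge1/2$. They converge to the Gaussian kernel $f$ as $\nu\to\infty$. By dominated convergence, $\sigma_n(f^{(\nu)},h)\to\sigma_n(f,h)$ for each $n$ and $h$.

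### 3.2. Comparison with the LSL and MCL predictors

The other two methods forecast the same process very well. The first assertion below is a standard consequence of the geometry of $L^\alpha$, included for comparison.

**Theorem 5.**

1. *For any non-zero kernel and any sites, if the LSL error is $\varepsilon$, then the error of every MCL predictor is at most $6(\alpha-1)^{-1/2}\|f\|_\alpha^{1-\alpha/2}\varepsilon^{\alpha/2}$.*
2. *Let $f(x)=e^{-x^2/2}$, $t_0=0$ and $t_j=-jh$. The limit of the LSL errors as $n\to\infty$ equals $\exp\{-\pi^2/(6h^2)+O(\log(1/h))\}$ as $h\to0$.*

For the Gaussian kernel, the ratio of the limiting COL and LSL errors thus grows exponentially in $h^{-2}$ for every $\alpha<2$, even where COL is consistent.

### 3.3. The COL predictor for other sites and kernels

With arbitrary sites, no range of $\alpha$ is safe.

**Theorem 6 (Scattered sites).** *Let $1<\alpha<2$, $f(x)=e^{-x^2/2}$ and $t_0=0$.*

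1. *There is $c>0$ with the following property. Given a finite set $T\subset\mathbb R\setminus\{0\}$ and any sufficiently large $n$, one can add $n+1$ sites to $T$ so that the COL error exceeds $e^{cn}$.*
2. *There is a sequence of distinct non-zero sites, dense in $\mathbb R$, such that the COL errors based on its initial segments are unbounded. The LSL and MCL errors along this sequence tend to zero.*

Outside the kernel class, the four properties of [8] do not prevent divergence even for equidistant sites in a fixed interval.

**Theorem 7 (Fixed window).** *Let $1<\alpha<2$ and $f(x)=\exp\{-x/\alpha-e^{-x}\}$. The COL predictor exists and is unique, exact and continuous for any distinct sites. However, for every sufficiently large window length $\ell$, there is $c=c(\alpha,\ell)>0$ such that $\sigma_n(f,\ell/n)\ge e^{cn}$ for all large $n$.*

## 4. Discussion and open problems

The threshold has a simple explanation for the Gaussian kernel. The COL weights are the kriging weights for the spectrum $e^{-\xi^2/(2\gamma)}$. Their error filter amplifies the Nyquist frequency $N=\pi/h$ by about $e^{N^2/(6\gamma)}$, whereas the kernel damps it only by $e^{-N^2/2}$. The two effects balance at $\gamma=1/3$. The main step in Theorem 3 is to show that, for $\alpha\ge3/2$, the same balance is the worst case throughout the class.

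Corollary 4 concerns the worst kernel in the class. It does not say that every kernel fails for $\alpha<3/2$.

Theorem 3 lets $n\to\infty$ before $h\to0$. We do not know whether it holds uniformly in $n$, or what its analogue is for grids in $\mathbb R^d$. The sites in Theorem 6 are unbounded, and the covariation function in Theorem 7 is not symmetric. We leave open whether divergence can occur on a bounded domain for a kernel in $\mathcal K(\alpha,L)$.

## Appendix A. Proofs

Put $N=\pi/h$, $\langle\xi\rangle=\max(1,|\xi|)$ and $\mathcal Fr(\xi)=\int e^{i\xi x}r(x)\,dx$. We shall use
$$c\,\|\mathcal Fr\|_{1/\gamma}\le\|r\|_\alpha\le C R^{1/\alpha-1/2}\big(\|r\|_2+R^{-1}\|(x-x_0)r\|_2\big),\qquad R>0,\ x_0\in\mathbb R. \tag{2}$$
The left inequality is that of Hausdorff and Young. The right one is Hölder's inequality with the weight $1+|x-x_0|/R$.

**Proof of Lemma 1.** Let $\varphi_v$ be the centred normal density with variance $v$. Since $f$ vanishes at infinity, $S_s>0$ almost surely for $s>0$. Thus $p_s:=\mathbb E\varphi_{S_s}$ is a positive probability density with characteristic function $f^s$. It is even and non-increasing in $|\xi|$, so $p_s(\xi)\le1/(2|\xi|)$. Put
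$$p=p_{\alpha-1},\qquad P=p_1,\qquad \rho=pP .$$
By Fourier inversion, $\mathcal Ff=2\pi P$ and $\mathcal F\kappa=4\pi^2\rho$, and
$$0<\rho(\xi)\le\min\{L^2/(4\pi^2),\,1/(4\xi^2)\}. \tag{3}$$
Hence $\kappa$ is continuous and positive definite. The four properties follow from (1).

The function $w(\xi)=\sum_{l\in\mathbb Z}\rho(\xi+2Nl)$ is continuous and positive. Its Fourier coefficients are proportional to $\kappa(jh)$. They are summable, because $\kappa$ is integrable and, as a convolution of even unimodal functions, even and unimodal.

We apply Baxter's theorem ([2], [13, Chapter 5]). For a positive spectral density $w$ with summable Fourier coefficients, the prediction error filters $(1,-\lambda_1,\dots,-\lambda_n,0,\dots)$ converge in $\ell^1$ to a sequence $(a_j)$. If $\log w=\sum_{j\in\mathbb Z}c_je^{ijh\xi}$, then
$$A(\xi):=\sum_{j\ge0}a_je^{ijh\xi}=\exp\Big\{-\sum_{j\ge1}c_je^{ijh\xi}\Big\},\qquad |A|^2=\frac{e^{c_0}}{w}. \tag{4}$$
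Consequently, the limit exists and
$$\sigma_\infty(f,h)=\|r\|_\alpha,\qquad r=\sum_{j\ge0}a_jf(\cdot-jh),\qquad \mathcal Fr=2\pi AP. \tag{5}$$
∎

### A.1. Proofs for the Gaussian kernel on a grid

**Proof of Theorem 2.** Here $\kappa(t)=\sqrt{2\pi/\alpha}\,e^{-\gamma t^2/2}$. With $q=e^{-\gamma h^2}$, we have $\kappa(jh)/\kappa(0)=q^{j^2/2}$. The error filter for $n$ observations is given by the Rogers–Szegő coefficients (cf. [13, Section 1.6])
$$a^{(n)}_j=(-1)^jq^{j/2}\prod_{l=1}^j\frac{1-q^{n-j+l}}{1-q^l},\qquad 0\le j\le n. \tag{6}$$
Indeed, the $q$-binomial theorem gives
$$\sum_{j=0}^na^{(n)}_jq^{(j-i)^2/2}=q^{i^2/2}\prod_{l=1}^n(1-q^{l-i})=0,\qquad 1\le i\le n .$$
Letting $n\to\infty$ and using Euler's identity, we obtain
$$A(\xi)=\prod_{l\ge0}(1+q_le^{ih\xi})^{-1},\qquad q_l=q^{l+1/2}. \tag{7}$$

*1.* Let $d(\xi)=\operatorname{dist}(\xi,2N\mathbb Z)$. Since $\rho$ is a multiple of $e^{-\xi^2/(2\gamma)}$, we have $w\asymp e^{-d^2/(2\gamma)}$ and $e^{c_0}\asymp e^{-N^2/(6\gamma)}$. By (4) and (5),
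$$|\mathcal Fr(\xi)|^2\asymp\exp\Big\{-\frac{N^2}{6\gamma}+\frac{d(\xi)^2}{2\gamma}-\xi^2\Big\}. \tag{8}$$
At $\xi=\pm N$, the right side equals $\omega^2$, where $\omega=\omega(h)$. Hence $|\mathcal Fr|\ge c\,\omega$ on $[N-1/N,N]$, and (2) gives $\|r\|_\alpha\ge c\,\omega N^{-\gamma}$.

For the upper bound, (8) and $1/(2\gamma)>1$ imply
$$|\mathcal Fr(\xi)|^2\le C\omega^2e^{-cN||\xi|-N|},\qquad \xi\in\mathbb R .$$
By (7), $(\log A)'(\pm N)=ix_0$ with the real number $x_0=h\sum_lq_l/(1-q_l)$. Moreover,
$$|(\log A)''|\le h^2\sum_{l\ge0}\frac{q_l}{(1-q_l)^2}\le h^2\sum_{l\ge0}\frac1{\gamma^2h^4(l+1/2)^2}\le CN^2. \tag{9}$$
Since $P'/P=-\xi$, it follows that
$$|(\mathcal Fr)'-ix_0\mathcal Fr|\le CN\big(1+N||\xi|-N|\big)\,|\mathcal Fr| .$$
Plancherel's theorem now gives $\|r\|_2\le C\omega N^{-1/2}$ and $\|(x-x_0)r\|_2\le C\omega N^{1/2}$. Taking $R=N$ in (2), we get $\|r\|_\alpha\le C\omega N^{-\gamma}$.

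*2.* On $[-N,N]$, we have $\mathcal Ff\ge e^{-N^2/2}$. Each coefficient of a trigonometric polynomial is bounded by its normalized $L^{1/\gamma}$-norm. Hence (2) yields
$$\sigma_n(f,h)\ge c\,e^{-N^2/2}\max_j|a_j^{(n)}| .$$
Fix $\tau_0>0$ and let $m=\lceil\tau_0/(\gamma h^2)\rceil$. For $n\ge2m$, formula (6) gives
$$|a_m^{(n)}|\ge q^{m/2}\prod_{l>m}(1-q^l)\Big/\prod_{l=1}^m(1-q^l).$$
As $h\to0$, the logarithm of the right side, multiplied by $\gamma h^2$, converges to
$$\Big(\int_0^{\tau_0}-\int_{\tau_0}^\infty\Big)\log\frac1{1-e^{-v}}\,dv .$$
This expression tends to $\pi^2/6$ as $\tau_0\to\infty$. Since $\gamma<1/3$, we can choose $\tau_0$ so that it exceeds $\gamma\pi^2/2=\gamma h^2N^2/2$. The claim follows with $\tau=3\tau_0/\gamma$. ∎

### A.2. Proof of the uniform upper bound

Put $\Lambda=e^4L^2$ and $K=\log(\Lambda/\rho)$. By (3), $K\ge4$.

**Lemma 8 (Spectral estimates).** *Let $3/2\le\alpha<2$ and $f\in\mathcal K(\alpha,L)$. Then $\rho$ is a log-convex function of $\xi^2$, and*
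$$K\le C\langle\xi\rangle^2,\qquad \frac{|P'|}{P}\le\frac{|\rho'|}{\rho}\le\frac{CK}{\langle\xi\rangle},\qquad P^2\le C\rho^{2/3}K^{1/3}\langle\xi\rangle^{-2/3}.$$

**Proof.** As functions of $\xi^2$, both $p$ and $P$ are Laplace transforms of positive measures, hence log-convex. The slope $b=-d\log p/d(\xi^2)$ is therefore non-increasing in $|\xi|$, and
$$b(0)=\frac{\int x^2f^{\alpha-1}}{2\int f^{\alpha-1}}\le\frac{L^2}2 .$$
The same bound holds for $P$. Thus
$$p(\xi),\,P(\xi)\ge(2\pi L)^{-1}e^{-L^2\xi^2/2}, \tag{10}$$
which proves the first estimate.

The slope bound gives $|\rho'|/\rho\le2L^2|\xi|$. Convexity gives $|\rho'|/\rho\le2|\xi|^{-1}\log(\rho(0)/\rho(\xi))\le2K/|\xi|$. Since $p'$ and $P'$ have the same sign, the second estimate follows.

For $|\xi|\le1$, the third estimate follows from (10) and $P\le L$. Let $\xi\ge1$ and $\eta=\xi/\sqrt2$. For $u,v>0$, we have
$$\varphi_{u+v}(\xi)\le\varphi_{\max(u,v)}(\eta)\le\varphi_u(\eta)+\varphi_v(\eta).$$
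Splitting the subordinator at time $\alpha-1$, we obtain $P(\xi)\le p(\eta)+p_{2-\alpha}(\eta)$.

We now use the assumption on $\alpha$. If $\alpha=3/2$, then $p_{2-\alpha}=p$. If $\alpha>3/2$, then $p=p_{2-\alpha}*p_{2\alpha-3}$. Unimodality, the inequality $S_{2\alpha-3}\le S_1$ and (10) then give
$$p(\eta)\ge p_{2-\alpha}(\eta)\int_0^{1/2}p_{2\alpha-3}\ge p_{2-\alpha}(\eta)\int_0^{1/2}P\ge c\,p_{2-\alpha}(\eta).$$
In both cases, $P(\xi)\le Cp(\eta)$.

With $b=b(\eta)>0$, convexity gives $p(y)\ge p(\eta)e^{-b(y^2-\eta^2)}$ for all $y$. Setting $y=\xi$, integrating over $y$, and setting $y=0$ yield, respectively,
$$p(\xi)\ge p(\eta)e^{-b\eta^2},\qquad 1\ge p(\eta)e^{b\eta^2}\sqrt{\pi/b},\qquad b\eta^2\le\log\frac{p(0)}{p(\eta)}\le K(\xi).$$
Multiplying the first two inequalities and using the third, we get $p(\eta)^2\le Cp(\xi)K(\xi)^{1/2}/\xi$. Hence $P^3\le C\rho K^{1/2}/\xi$ at the point $\xi$. Raising this to the power $2/3$ completes the proof. ∎

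**Lemma 9 (Averaging).** *Let $N\ge2\pi$. Let $k$ be a non-decreasing function on $[0,N]$ that is concave as a function of $\xi^2$ and satisfies $\max(4,2\log\xi)\le k(\xi)\le C_0N^2$. Put*
$$\bar k=\frac1N\int_0^Nk,\qquad F(\xi)=e^{k(\xi)/3-\bar k}\,k(\xi)^{1/3}\langle\xi\rangle^{-2/3}.$$
*Then $F\le C$ and $\int_0^NF\le CN^{-1}\log N$, where $C$ depends only on $C_0$.*

**Proof.** Fix $\xi\in[N/2,N]$ and put
$$y=k(\xi),\qquad \xi_*=\xi/\sqrt y\le\xi/2,\qquad m=2\log\xi_*,\qquad m_+=\max(m,0)\le y .$$
We claim that, for $0<\eta\le\xi$,
$$k(\eta)\ge m_++(y-m_+)\frac{\eta^2}{\xi^2}-1-2\log_+\frac{\xi_*}{\eta}.$$
For $\eta\le\xi_*$, this follows from $k(\eta)\ge\max(0,2\log\eta)$ and $y\eta^2/\xi^2\le1$. For $\eta\ge\xi_*$, concavity and $k(\xi_*)\ge m_+$ give $k(\eta)\ge m_++(y-m_+)(\eta^2-\xi_*^2)/\xi^2$, which suffices.

Integrating, we obtain $\int_0^\xi k\ge\xi(2m/3+y/3-2)$. Also $k\ge y$ on $[\xi,N]$. With $x=\xi/N$, it follows that
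$$\bar k-y/3\ge\tfrac23\big(xm+(1-x)y\big)-2 .$$
Therefore
$$F(\xi)=e^{y/3-\bar k-m/3}\le e^2\,\frac y{\xi^2}\,\exp\big\{-\tfrac23(1-x)(y-m)\big\}.$$
Write $y=2\log\xi+z$. Then $0\le z\le C_0N^2$ and $y-m\ge z$, so
$$F(\xi)\le CN^{-2}\Big(\log N+\min\big\{N^2,(1-x)^{-1}\big\}\Big).$$
This proves both assertions on $[N/2,N]$ and shows that $F(N/2)\le CN^{-2}\log N$.

Finally, $F(\xi)\langle\xi\rangle^{2/3}$ is non-decreasing. Hence $F(\xi)\le F(N/2)(N/\langle\xi\rangle)^{2/3}$ on $[0,N/2]$, which gives both assertions there. ∎

**Proof of Theorem 3.** *Step 1: periodization.* For $\xi\in[0,N]$, list the numbers $|\xi+2Nl|$, $l\in\mathbb Z$, in increasing order as $\xi_0=\xi,\xi_1,\dots$. Then $\xi_j\in[jN,(j+1)N]$. Put
$$u(\xi)=\rho(\xi)+\sum_{j\ge2}\rho(jN),\qquad k=\log(\Lambda/u).$$
Monotonicity of $\rho$ gives $u\le w\le2u$ on $[0,N]$. By (3), $w\le L^2$ and $u(\xi)\le\xi^{-2}$. Moreover, $k\le K\le C\langle\xi\rangle^2$, and a sum of log-convex functions is log-convex. Thus $k$ satisfies the assumptions of Lemma 9.

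We have $\rho(\xi_j)\le w(\xi)/(j+1)$ and $\langle\xi_j\rangle\ge(j+1)\langle\xi\rangle/2$. The function $y\mapsto y^\theta\log^a(\Lambda/y)$ increases on $(0,L^2]$ if $a\le4\theta$. For positive $\theta,a,b$ with $a\le4\theta$ and $\theta+b>1$, we therefore obtain
$$\sum_{j\ge0}\frac{\rho(\xi_j)^\theta K(\xi_j)^a}{\langle\xi_j\rangle^{b}}\le\frac{Cu^\theta}{\langle\xi\rangle^b}\sum_{j\ge0}\frac{(k+\log(j+1))^a}{(j+1)^{\theta+b}}\le\frac{Cu^\theta k^a}{\langle\xi\rangle^b}. \tag{11}$$

Combine Lemma 8 with (11) for $(\theta,a,b)=(1,1,1)$. The differentiated series for $w$ converges uniformly, and $v:=(\log w)'$ satisfies
$$\|v\|_\infty\le C\sup_{[0,N]}k/\langle\xi\rangle\le CN .$$

By (4), $|A|^2\le2e^{k-\bar k}$ on $[0,N]$. Now take $(\theta,a,b)=(\frac23,\frac13,\frac23)$ and $(\frac23,\frac73,\frac83)$. With $F$ as in Lemma 9, we get
$$|A(\xi)|^2\sum_jP(\xi_j)^2\le CF(\xi),\qquad |A(\xi)|^2\sum_jP'(\xi_j)^2\le CN^2F(\xi). \tag{12}$$
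Extend $F$ evenly to $[-N,N]$. Since $|A|$ is even and $2N$-periodic, (5), (12) and Lemma 9 give
$$\|r\|_2^2\le CN^{-1}\log N. \tag{13}$$

*Step 2: localization.* Let $\Pi$ be the projection of $2N$-periodic functions onto the positive frequencies. By (4), $A$ is absolutely continuous and $A'=-A\,\Pi v$. The theorem of M. Riesz [17, Chapter VII] states that the norm of $\Pi$ on $L^m$ is at most $Cm$ for $m\ge2$. With $s=\log N>1$, Hölder's inequality and Lemma 9 yield
$$\int_{-N}^NF|\Pi v|^2\le\|F\|_\infty^{1/s}\Big(\int_{-N}^NF\Big)^{1-1/s}(2N)^{1/s}(CsN)^2\le CN\log^3N .$$
Since $(\mathcal Fr)'=2\pi A(P'-P\,\Pi v)$, it follows from (12) that
$$\|xr\|_2^2\le CN\log^3N. \tag{14}$$

Insert (13) and (14) into (2), with $x_0=0$ and $R=N\log N$. This gives $\|r\|_\alpha\le CN^{1/\alpha-1}(\log N)^{1/\alpha}$. ∎

### A.3. Proofs for the LSL and MCL predictors

**Proof of Theorem 5.** *1.* Assume $\|f\|_\alpha=1$ and write $g=f_{t_0}$. The MCL error is at most $2$, so we may assume $\varepsilon<1/2$. Normalizing the kernel of the LSL predictor gives an admissible kernel $u$ with $\|u\|_\alpha=1$ and $\|u-g\|_\alpha\le2\varepsilon$.

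The function $|y|^{\alpha-1}\operatorname{sign}y$ is $(\alpha-1)$-Hölder with constant $2$. Hence
$$|u|^\alpha\le g^\alpha+\alpha g^{\alpha-1}(u-g)+2|u-g|^\alpha .$$
Integration gives $\int ug^{\alpha-1}\ge1-8\varepsilon^\alpha$. By maximality, the same holds for the kernel $u_*$ of an MCL predictor. Hölder's inequality then gives $\|(g+u_*)/2\|_\alpha\ge1-4\varepsilon^\alpha$. The uniform convexity inequality [1]
$$\|(g+u_*)/2\|_\alpha^2+(\alpha-1)\|(g-u_*)/2\|_\alpha^2\le1$$
now yields $\|g-u_*\|_\alpha^2\le32\varepsilon^\alpha/(\alpha-1)$.

*2.* Let $B(\xi)=1-\sum_{j=1}^n\lambda_je^{ijh\xi}$ be any error filter. By Jensen's formula, the mean of $\log|B|$ over $[-N,N]$ is non-negative. By (2) and Jensen's inequality, the error is at least
$$c\exp\Big\{\frac1{2N}\int_{-N}^N\log|B\,\mathcal Ff|\Big\}\ge c\,e^{-N^2/6}.$$

For the upper bound, use the filter (7) with $\gamma$ replaced by $1/2$. Its coefficients are summable, so it can be approximated by finite filters. Formula (8) becomes $|\mathcal Fr|^2\asymp\exp\{-N^2/3+d^2-\xi^2\}$. As in (9), $|(\log A)'|\le h\sum_lq_l(1-q_l)^{-2}\le CN^3$. Thus (2), with $R=1$ and $x_0=0$, gives $\|r\|_\alpha\le CN^4e^{-N^2/6}$. ∎

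### A.4. Proofs for other sites and kernels

**Proof of Theorem 6.** *1.* In this proof, constant factors may depend on $T$. Since $2\gamma<1$, we can fix $\theta\in(0,1)$ with
$$\delta:=1/\theta-1+\log\theta<-\log(2\gamma).$$
The new sites will be placed near $D=\sqrt{n/(\theta\gamma)}$.

We use the standard expansion of a Gaussian covariance (cf. [16]). Put
$$\psi_m(t)=e^{-\gamma(t-D)^2/2}\,\frac{(\sqrt\gamma\,(t-D))^m}{\sqrt{m!}},\qquad \Psi(t)=(\psi_m(t))_{m\ge0}\in\ell^2 .$$
The scalar product of $\Psi(s)$ and $\Psi(t)$ is $\kappa(s-t)/\kappa(0)$. Hence the COL weights are the coefficients of the orthogonal projection of $\Psi(0)$ onto the span of the vectors $\Psi(t_j)$.

Taylor expansion in $t-D$ gives
$$f(t-x)=\sum_{m\ge0}\psi_m(t)\,g_m(x-D), \tag{15}$$
where $g_m(y)$ is $e^{-y^2/2}$ times a polynomial of degree $m$ with leading coefficient $\gamma^{-m/2}/\sqrt{m!}$.

*The old sites.* Let $Q$ be the projection of $\ell^2$ onto the coordinates $m>n$. The numbers $\psi_m(t)^2$ are Poisson probabilities with mean $\gamma(D-t)^2\sim n/\theta$. Therefore $\|\Psi(t)-Q\Psi(t)\|\to0$ as $n\to\infty$, for each fixed $t$. For large $n$, the vectors $Q\Psi(s)$, $s\in T$, are thus linearly independent. The coefficients $\lambda_s^{(n)}$ of the projection of $Q\Psi(0)$ onto their span converge to the COL weights $\lambda_s$ for $T$.

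All $\lambda_s$ are non-zero. Indeed, $\kappa(\cdot)-\sum_s\lambda_s\kappa(s-\cdot)$ has $|T|$ zeros and is a Gaussian function times a combination of real exponentials. A non-trivial combination of $j$ real exponentials has at most $j-1$ real zeros.

*The new sites.* Add the sites $D+j\varepsilon$, $0\le j\le n$, and let $\varepsilon\to0$ with $n$ fixed. The divided differences of $t\mapsto\Psi(t)\in\ell^2$ and of $t\mapsto f_t\in L^\alpha$ at these sites converge to the Taylor coefficients at $D$. The first $n+1$ Taylor coefficients of $\Psi$ span the coordinates $m\le n$. Together with the $\Psi(s)$, $s\in T$, they are linearly independent.

It follows that the projection coefficients, written in terms of divided differences, converge. By (15), the COL error kernels converge in $L^\alpha$ to
$$\Big(f_0-\sum_{s\in T}\lambda_s^{(n)}f_s\Big)-\sum_{m=0}^ny_m\,g_m(\cdot-D),\qquad y_m=\psi_m(0)-\sum_{s\in T}\lambda_s^{(n)}\psi_m(s). \tag{16}$$
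The term in brackets is bounded in $L^\alpha$ as $n\to\infty$.

*The lower bound.* For fixed $t$,
$$\log|\psi_n(t)|=\log|\psi_n(0)|+(1-\theta)\gamma Dt+O(1).$$
Hence the largest point of $T\cup\{0\}$ dominates in $y_n$. Its limiting coefficient is non-zero, so for large $n$ Stirling's formula gives
$$|y_n|\ge c\,|\psi_n(0)|\ge c\,n^{-1/4}e^{-\delta n/2}.$$

Let $\chi_n(y)=(2^nn!)^{-1/2}H_n(y)e^{-y^2/2}$ be the Hermite function. We have $\|\chi_n\|_2^2=\sqrt\pi$ and $|\chi_n|\le1$, see [7]. Thus $\|\chi_n\|_{1/\gamma}\le C$. By orthogonality, $\int g_m\chi_n=0$ for $m<n$, and comparing leading coefficients gives $\int g_n\chi_n=\sqrt\pi\,(2\gamma)^{-n/2}$. Hölder's inequality now yields
$$\Big\|\sum_{m=0}^ny_mg_m\Big\|_\alpha\ge c\,n^{-1/4}\big(2\gamma e^{\delta}\big)^{-n/2}.$$
This grows exponentially, at a rate depending only on $\alpha$. In view of (16), it remains to choose $\varepsilon$ small enough for each $n$.

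*2.* Enumerate the non-zero rationals. At stage $j$, append the first rational not yet used. Then append a cluster from part 1 that makes the COL error exceed $j$. The resulting sequence is dense. The LSL error is at most $\min_{j\le n}\|f_0-f_{t_j}\|_\alpha$, which tends to zero. The MCL error tends to zero by Theorem 5. ∎

**Proof of Theorem 7.** Put $s_j=e^{-t_j}$ and $u=e^x$. Then $f(t_j-x)=(s_ju)^{1/\alpha}e^{-s_ju}$ and $dx=du/u$, so
$$\kappa(t_i-t_j)=\frac{s_i^{1/\alpha}s_j^{\gamma}}{s_i+(\alpha-1)s_j}.$$
Up to diagonal factors, this is a Cauchy matrix. It is invertible for distinct sites, and the four properties follow from (1).

Now let $s_j=e^{j\ell/n}$, $0\le j\le n$. The COL error is the norm in $L^\alpha(0,\infty)$ of
$$r(u)=e^{-u}-\sum_{j=1}^n\lambda_js_j^{1/\alpha}e^{-s_ju}.$$
Its Laplace transform $\mathcal Lr$ is rational and vanishes at infinity. It has residue $1$ at $-1$, and by (1) it vanishes at the points $(\alpha-1)s_j$, $1\le j\le n$. Therefore
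$$\mathcal Lr(z)=\frac b{z+1}\prod_{j=1}^n\frac{z-(\alpha-1)s_j}{z+s_j},\qquad |b|=\prod_{j=1}^n\frac{s_j-1}{1+(\alpha-1)s_j}.$$

At $z=2ne^\ell$, we have $|\mathcal Lr(z)|\ge c|b|/z$. Hölder's inequality gives $|\mathcal Lr(z)|\le z^{-\gamma}\|r\|_\alpha$. Hence $\|r\|_\alpha\ge c\,|b|\,(ne^\ell)^{-1/\alpha}$. Finally,
$$\log|b|\ge\frac n\ell\int_0^\ell\log\frac{e^v-1}{1+(\alpha-1)e^v}\,dv,$$
because the integrand is increasing. The integrand is integrable at zero and tends to $-\log(\alpha-1)>0$ at infinity. The integral is therefore positive for all large $\ell$. ∎
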